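# PANS: Partition-based Active Negative Selection and the Minimax Cost of Choosing Negatives Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-negative preference optimization under the Plackett–Luce (PL) model is cheaper when each prompt keeps only a few negatives, chosen before training. MASS-DPO makes this choice with the aim of preserving the Fisher information of the whole pool. That information, however, depends on a policy parameter that is unknown when the choice is made. We determine how many negatives a one-time choice requires.

Let the features lie in the unit ball of $\mathbb R^d$ and the parameter in a ball of radius $R$. In the worst case over pools of any size, keeping a fixed fraction of the information at every parameter takes $\Lambda_d(R)^{1+o(1)}$ negatives as $R\to\infty$, uniformly in $d\ge2$. Here $1/\Lambda_d(R)=\mathbb E\,e^{R(\omega_1-1)}$ for $\omega$ uniform on the unit sphere. For $R\le d$ the formula is exact up to a constant factor. In fixed dimension it gives $R^{(d-1)/2+o(1)}$, whereas negatives drawn independently of the preferred response must number $\Theta(R^{d/2})$. Up to a logarithmic factor, the lower bound $\Lambda_d(R)$ holds for every loss and learner.

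## 1 Introduction

Direct Preference Optimization (DPO) [1] fits a policy to pairwise comparisons. Its PL extension [2] compares the preferred response with many negatives, each of which costs a policy evaluation. Surana et al. [3] therefore propose MASS-DPO, which selects a few negatives within each prompt during preprocessing and never revisits them.

The premise is that a small fixed subset can carry the information of the pool wherever training ends. The analysis in [3] assumes a comparison between the information at the initial and final parameters (its Fisher-compatibility assumption), and its bounds absorb pool-dependent constants. This leaves the basic question open: *how many negatives, chosen once, preserve the full-pool information at every parameter that training might reach?*

Selecting the close competitors of the preferred response does not by itself answer this. A set built around the winner can reveal the winner, and the comparison within the set then carries no information. A good rule must keep the competitors and hide the label, at all parameters simultaneously. We achieve this with a random partition of the pool.

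Our contributions are:

- We identify the minimax number of negatives, up to a constant factor when $R\le d$ and up to $o(1)$ in the exponent in general (Theorem 5.1).
- We introduce PANS, which attains the optimal exponent in fixed dimension. Looking at the preferred response saves a factor $R^{1/2+o(1)}$ in the worst case (Theorem 5.2).
- We show that changing the loss or the learner cannot avoid this cost (Theorem 5.3).

## 2 Related Work

**Negative sampling.** Correcting a logit likelihood for the sampling of alternatives goes back to McFadden [4]. Counter-matching [5] uses label-dependent controls to gain efficiency. Ma and Collins [6] show that independent negatives approach the Cramér–Rao bound as their number grows, with model-dependent constants. Adaptive samplers [7, 8] follow the current parameter. We are not aware of an earlier minimax result for label-dependent rules that are fixed before training.

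**Worst-case importance weights.** We weight each candidate by its largest possible probability. These weights define Shtarkov's normalized maximum likelihood [9] and are sensitivities in the sense of Langberg and Schulman [10]. Lemma C.1 is the known minorization for iterated importance resampling [11], reproved for completeness.

**Convex approximation and partitions.** The exponent $(d-1)/2$ is familiar from Dudley's approximation of convex bodies [12]. Our proof uses Moreau's envelope [13], the cap-covering argument of [14, 15], and the standard devices of shifted grids and random radii [16, 17]. Its new ingredient is Lemma B.1, which bounds the weight of the candidates that can travel far through a short chain of competitors. The proof of Theorem 5.3 is in the spirit of Fisher-information bounds under communication constraints [18].

## 3 Preliminaries

### 3.1 Multi-negative Preference Model

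A prompt has a finite pool of candidates, with features $\phi_i\in\mathbb R^d$, $|\phi_i|\le1$, and arbitrary offsets $b_i\in\mathbb R$. The preferred response $Y$ is drawn from
$$
p_\theta(i)=\frac{e^{b_i+\langle\theta,\phi_i\rangle}}{\sum_j e^{b_j+\langle\theta,\phi_j\rangle}},\qquad \theta\in\Theta=\{|\theta|\le R\}.
$$
This is the log-linear model of [3] after rescaling. The offsets absorb the reference policy and the initial parameter. The radius $R$ is the product of the DPO scale $\beta$, the feature norm and the distance the parameter may move. The full-pool Fisher information is $I(\theta)=\operatorname{Cov}_\theta(\phi_Y)$.

### 3.2 Select-Once Rules

A *rule with $n$ negatives* is a Markov kernel $Q(z\mid y)$ from the pool to a finite set such that each $S_z=\{j:Q(z\mid j)>0\}$ has at most $n+1$ elements. It may depend on the pool and on $R$, but not on $\theta$. We draw $Z\sim Q(\cdot\mid Y)$ and keep the negatives $S_Z\setminus\{Y\}$. The rule is *passive* if these lie in a random set of size at most $n$ that is independent of $Y$.

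Training uses the conditional likelihood [4], which is the multi-negative DPO loss with shifted offsets:
$$
-\log \mathbb P_\theta(y\mid z)=\log\Bigl(1+\sum_{j\in S_z\setminus\{y\}}\frac{Q(z\mid j)}{Q(z\mid y)}\,e^{\,b_j-b_y+\langle\theta,\phi_j-\phi_y\rangle}\Bigr).\tag{1}
$$
Its Fisher information is
$$
I_Q(\theta)=\mathbb E_\theta\operatorname{Cov}_\theta(\phi_Y\mid Z)=I(\theta)-\operatorname{Cov}_\theta\bigl(\mathbb E_\theta[\phi_Y\mid Z]\bigr).\tag{2}
$$
For $\varepsilon\in(0,1)$, let $n_\varepsilon(d,R)$ be the least $n$ such that every pool has a rule with $n$ negatives satisfying
$$
I_Q(\theta)\succeq(1-\varepsilon)I(\theta)\qquad\text{for all }\theta\in\Theta.\tag{3}
$$
Define $n^{\rm pas}_\varepsilon(d,R)$ in the same way for passive rules. There is no ridge in (3), so even exponentially small eigenvalues must be preserved.

## 4 PANS: Partition-based Active Negative Selection

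### 4.1 Peak Weights

For each candidate let $\theta_i$ maximize $p_\theta(i)$ over $\Theta$, and set
$$
s_i=p_{\theta_i}(i),\qquad u_i=\theta_i/\sqrt R+\sqrt R\,\phi_i .
$$
The *weight* of a set $P$ is $s(P)=\sum_{i\in P}s_i$, and $s_*\ge1$ is the weight of the pool.

For a probability measure $\pi$ on the unit ball $\mathbb B$, let $\mathcal E(\pi)=\iint e^{-R|x-x'|^2/2}\,d\pi(x)\,d\pi(x')$. With $\sigma$ the uniform measure on the sphere, define
$$
\Lambda_d(R)=\frac1{\mathcal E(\sigma)},\qquad \Gamma_d(R)=\sup_\pi\frac1{\mathcal E(\pi)}.
$$
These are the Gaussian capacities of the sphere and the ball. We have $e^{R-R^2/(2d)}\le\Lambda_d(R)\le e^R$, and $\Lambda_d(R)\asymp R^{(d-1)/2}$ for fixed $d$ and $R\ge1$ (Appendix A).

**Lemma 4.1 (Total Weight).** *The supremum of $s_*$ over all pools equals $\Gamma_d(R)$. Moreover $\Gamma_d(R)\le2\lceil\sqrt R\rceil\Lambda_d(R)$, and $\Gamma_d(R)=\Lambda_d(R)$ when $R\le d$.*

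Drawing $O(s_*/\varepsilon)$ negatives in proportion to $s$ achieves (3). To use fewer, we sample within a light block of the pool.

### 4.2 Negative Selection via Random Partitions

> **Algorithm 1 (PANS).** Input: a pool, the preferred response $y$, $R\ge1$, $\eta\in(0,\frac12]$, and integers $J,n\ge1$.
>
> 1. Compute all $s_i$ and $u_i$. Set $T=2\log(3s_*/\eta^2)$ and $m=\lceil(J+d)/\eta\rceil$.
> 2. Form the *competition graph*: join $i$ and $j$ if some $\theta\in\Theta$ has $p_\theta(i)\ge e^{-T}s_i$ and $p_\theta(j)\ge e^{-T}s_j$.
> 3. For $0\le a\le J$, set $\ell_a=4R^{(1-a/J)/2}$. Let $X_a$ be the set of endpoints of edges with $|u_i-u_j|>\ell_a$. Let $X_{J+1}$ be the whole pool.
> 4. Draw $t$ uniformly from $\{0,\dots,m-1\}$. The *level* of $i$ is the least $a\ge1$ such that $i$ is within graph distance $t$ of $X_a$.
> 5. For each level $a$, draw an independent, uniformly shifted grid of side $m\ell_{a-1}$. Candidates of level $a$ whose $u_i$ lie in the same cube form a *block*.
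> 6. Draw $n$ independent candidates from the block of $y$, with probabilities proportional to $s$.
>
> Output $Z$: the partition, and the multiset consisting of $y$ and the $n$ draws.

If $j$ occurs $c_j$ times in the multiset, then $Q(Z\mid j)\propto c_j/s_j$, which gives the offsets in (1). The algorithm solves one convex program for each candidate and one for each pair.

**Lemma 4.2 (Light Blocks).** *Each clique of the competition graph lies in a single block with probability at least $1-\eta$. Every block has weight at most*
$$
C(d,J,\eta)\,\sqrt T\,R^{\frac{d-1}2+\frac{d+1}{2J}} .
$$

**Lemma 4.3 (Retained Information).** *Let $W\le s_*$ bound the weight of every possible block, and take $n=\lceil W/\eta\rceil$. Then for every $\theta\in\Theta$ and every function $f$ on the pool,*
$$
\operatorname{Var}_\theta\bigl(\mathbb E_\theta[f(Y)\mid Z]\bigr)\le41\eta\operatorname{Var}_\theta f(Y).
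$$

Lemma 4.3 allows nonlinear $f$, so it also covers perturbations of the logits that leave the log-linear model. The three lemmas are proved in Appendices A–C.

## 5 Theoretical Analysis

The proofs for this section are in Appendices D and E.

**Theorem 5.1 (Minimax Number of Negatives).** *Let $\varepsilon\in(0,1)$.*

*(a) For all $d\ge1$ and $R>0$,*
$$
\frac{(1-\varepsilon)^2}{64}\Lambda_d(R)\le n_\varepsilon(d,R)\le n^{\rm pas}_\varepsilon(d,R)\le\Bigl\lceil\frac2\varepsilon\Gamma_d(R)\Bigr\rceil .
$$
*In particular, $n_\varepsilon(d,R)\asymp_\varepsilon\Lambda_d(R)$ whenever $R\le d$.*

*(b) For all $d\ge1$, $\delta>0$ and $R\ge2$, PANS gives*
$$
n_\varepsilon(d,R)\le C(d,\varepsilon,\delta)\,R^{(d-1)/2+\delta}.
$$

*(c) Consequently,*
$$
\lim_{R\to\infty}\ \sup_{d\ge2}\ \Bigl|\frac{\log n_\varepsilon(d,R)}{\log\Lambda_d(R)}-1\Bigr|=0 .
$$

The upper bounds involve neither the pool size, nor the smallest probability, nor a diversity assumption. For $R\le1$, part (a) shows that $\lceil6/\varepsilon\rceil$ negatives suffice. The growth in $R$ is therefore the cost of committing before the parameter is known.

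**Theorem 5.2 (Passive Selection).** *For fixed $d$ and $\varepsilon$, and all $R\ge1$, we have $n^{\rm pas}_\varepsilon(d,R)\asymp R^{d/2}$.*

In fixed dimension, passive selection thus pays for the ball and active selection only for its boundary.

MASS-DPO trains without the correction in (1), and other losses are possible. The next result covers any summary computed separately from each example.

**Theorem 5.3 (Lower Bound for Arbitrary Learners).** *Let $B\ge1$. There is a pool of $1+\lceil\sqrt{B\Lambda_d(R)}\rceil$ candidates with the following property. Take its sub-pools as prompts, and let any randomized encoder map each pair (prompt, preferred response) to $B$ bits. Then there are a unit vector $v$ and a smooth family of prompt distributions $\nu_t$ such that, with parameter $\theta(t)=(R-t)v$ and for all small $t\ge0$, the Fisher information about $t$ in one encoded example is at most*
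$$
14\sqrt{B/\Lambda_d(R)}\;\,v^\top\bar Iv,\qquad\text{where }\bar I=\mathbb E_{\nu_t}I(\theta(t))\text{ and }v^\top\bar Iv>0 .
$$

Suppose the prompt distribution is unknown. Full-pool maximum likelihood estimates the linear functional $\langle\bar Iv,\cdot\rangle$ of the parameter with asymptotic variance $v^\top\bar Iv$. By the Cramér–Rao bound along this family, every regular estimator based on the summaries is worse by a factor of at least $\sqrt{\Lambda_d(R)/B}/14$.

Constant efficiency therefore needs $\Omega(\Lambda_d(R))$ bits per example. For large $\Lambda_d(R)$, storing negatives, even with $O(\log\Lambda_d(R))$-bit weights, then requires $\Omega(\Lambda_d(R)/\log\Lambda_d(R))$ of them.

Finally, (3) controls the quantity studied in [3], the gap between subset training and full-pool training.

**Corollary 5.4 (Subset versus Full-Pool Training).** *Draw $k$ independent prompts from a finitely supported distribution, with labels from an interior $\theta_*\in\Theta$. Suppose $\bar I=\mathbb E\,I(\theta_*)\succ0$ and that each prompt uses a rule satisfying (3). Let $\hat\theta_Q$ minimize the sum of the losses (1), and let $\hat\theta$ minimize the full-pool loss. Then*
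$$
\sqrt k\,(\hat\theta_Q-\hat\theta)\Rightarrow\mathcal N(0,\Sigma),\qquad \Sigma\preceq\frac{\varepsilon}{1-\varepsilon}\,\bar I^{-1}.
$$

## 6 Conclusion

When negatives are chosen once, their minimax number is governed by the Gaussian capacity of the sphere. Sampling by peak weight attains it when $R\le d$, and sampling within a random block attains its exponent in fixed dimension.

These are worst-case results for log-linear policies, and particular pools may need far fewer negatives. We have run no experiments. The constant in Theorem 5.1(b) is large, and we have not determined whether its factor $R^\delta$ can be removed.

## Appendix A: Total Weight

Let $A(\theta)=\log\sum_ie^{b_i+\langle\theta,\phi_i\rangle}$ on $\Theta$ and $A=+\infty$ elsewhere. With $A^*$ its convex conjugate, define the *gap*
$$
D(\theta,\phi)=A(\theta)+A^*(\phi)-\langle\theta,\phi\rangle\ge0 .
$$
Since $s_i=e^{b_i+A^*(\phi_i)}$, for $\theta\in\Theta$ we have
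$$
p_\theta(i)=s_i\,e^{-D(\theta,\phi_i)},\qquad D(\theta_i,\phi_i)=0.\tag{4}
$$
Expanding $D$ and using $\langle x,x'\rangle\le|x+x'|^2/4$ gives
$$
D(\theta_i,\phi_j)+D(\theta_j,\phi_i)=\langle\theta_i-\theta_j,\phi_i-\phi_j\rangle\le\tfrac14|u_i-u_j|^2.\tag{5}
$$

Write $\Lambda_d(R)=e^R/F_d(R)$, where
$$
F_d(t)=\mathbb E\,e^{t\omega_1}=\sum_{k\ge0}\frac{t^{2k}}{2^kk!\;d(d+2)\cdots(d+2k-2)} .
$$
The series shows that $\Lambda_d(R)$ increases with $d$ and that $F_d'(t)\le(t/d)F_d(t)$ for $t\ge0$. Hence $1\le F_d(R)\le e^{R^2/(2d)}$. Since $\omega_1\le1$, $\Lambda_d(R)$ also increases with $R$. Laplace's method gives $\Lambda_d(R)\asymp R^{(d-1)/2}$ for fixed $d$.

**Proof of Lemma 4.1.** Apply the AM–GM inequality to the terms $(i,j)$ and $(j,i)$, and then use (5):
$$
s_*=\sum_{i,j}s_is_je^{-D(\theta_i,\phi_j)}\ge\sum_{i,j}s_is_je^{-|u_i-u_j|^2/8}\ge\frac{s_*^2}{\Gamma_d(R)}.
$$
The last step holds because $u_i/(2\sqrt R)\in\mathbb B$. Thus $s_*\le\Gamma_d(R)$.

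Conversely, let $\pi=\sum_i\pi_i\delta_{\phi_i}$ and take $b_i=\log\pi_i-R|\phi_i|^2/2$. Evaluating at $\theta=R\phi_i$ and using Jensen's inequality,
$$
s_*\ge\sum_i\frac{\pi_i}{\sum_j\pi_je^{-R|\phi_i-\phi_j|^2/2}}\ge\frac1{\mathcal E(\pi)} .
$$
Finitely supported measures approximate every measure in energy, so $\sup s_*=\Gamma_d(R)$.

The Gaussian kernel is positive definite, so $\mathcal E$ is convex and we may restrict to rotation-invariant $\pi$. The mutual energy of the uniform measures on the spheres of radii $r,r'\le1$ is
$$
\kappa(r,r')=e^{-R(r^2+r'^2)/2}F_d(Rrr')=\frac{e^{-R(r-r')^2/2}}{\Lambda_d(Rrr')}\ge\frac{e^{-R(r-r')^2/2}}{\Lambda_d(R)} .
$$
Split $[0,1]$ into $\lceil\sqrt R\rceil$ equal intervals. Two independent radii with the same law fall in the same interval with probability at least $1/\lceil\sqrt R\rceil$. This gives $\Gamma_d(R)\le\sqrt e\,\lceil\sqrt R\rceil\Lambda_d(R)$.

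If $R\le d$, then $\partial_r\log\kappa(r,1)\le-Rr+R^2r/d\le0$. So the mutual energy satisfies $\mathcal E(\pi,\sigma)\ge\mathcal E(\sigma)$. Positive definiteness gives $\mathcal E(\pi)\ge2\mathcal E(\pi,\sigma)-\mathcal E(\sigma)\ge\mathcal E(\sigma)$. ∎

## Appendix B: Light Blocks

Here $C$ denotes constants depending only on $d$, and $|K|$ is the volume of $K$. Note that $T\ge1$.

### B.1 Walks and Boxes

Put $\zeta_i=(\theta_i,\phi_i)$. A *walk* is a sequence of pairs $(\theta,\phi)$ with $D(\theta,\phi)\le T$ in which consecutive pairs share $\theta$ or $\phi$. Repetitions are allowed.

For an invertible matrix $M$, let $\|(\theta,\phi)\|_M=\max(|M\theta|,|M^{-\top}\phi|)$. A *box of size $L$* is a ball of radius $L$ in one of these norms, with any center. Candidate $i$ *escapes the box in $r$ steps* if $\zeta_i$ lies in the box and some walk of $r$ steps from $\zeta_i$ ends at a point $\zeta$ with $\|\zeta-\zeta_i\|_M>L$. Let $\Psi_r(L)$ be the supremum, over boxes of size $L$, of the weight of such candidates. Clearly $\Psi_0=0$.

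Two facts follow from (4) and (5). Set $u_i^M=M\theta_i+M^{-\top}\phi_i$. The inner product in (5) is nonnegative, so
$$
\|\zeta_i-\zeta_j\|_M\le|u^M_i-u^M_j|\le2\|\zeta_i-\zeta_j\|_M.\tag{6}
$$
Also, (5) remains true with $u^M$ in place of $u$. If the points $u_j^M$, $j\in P$, have diameter at most $1$ and $i\in P$, then $1\ge p_{\theta_i}(P)\ge e^{-1/4}s(P)$. Covering a ball of radius $2L$ by such sets gives
$$
s(\{i:\zeta_i\in\Omega\})\le CL^d\qquad\text{for every box $\Omega$ of size }L\ge1.\tag{7}
$$
The next lemma gains almost a full power of $L$ for the candidates that escape.

**Lemma B.1 (Escape Bound).** *For $\delta\in(0,1]$, $r\ge0$ and $L\ge1$,*
$$
\Psi_r(L)\le C(d,r,\delta)\sqrt T\,L^{d-1+\delta}.
$$

**Proof.** Set $H=16d+15$, $H'=(\sqrt{2H}+5)^2/2$ and $C_1=H'+2$. We claim that for $r\ge1$, $\ell\ge\sqrt T$ and $\lambda\ge2C_1$,
$$
\Psi_r(\lambda\ell)\le C\lambda^d\,\Psi_{r-1}(\ell)+C\lambda^{d-1}\log\lambda\;\Psi_r(C_1\ell).\tag{8}
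$$

Take a box of size $\lambda\ell$ with matrix $M$ and center $(\theta_c,\phi_c)$. Change variables to $M(\theta-\theta_c)/\ell$ and $M^{-\top}(\phi-\phi_c)/\ell$, and divide $D$ by $\ell^2$. The result is the gap of another closed proper convex function, and boxes map to boxes with sizes divided by $\ell$.

We keep the same letters. The box is now $\{|\theta|,|\phi|\le\lambda\}$, with norm $\|\cdot\|$, and walks satisfy $D\le1$. In Steps 1–4, write $u_i=\theta_i+\phi_i\in2\lambda\mathbb B$. For each escaping $i$, fix an escaping walk, and call its last two points $\zeta'$ and $\zeta''$.

*Step 1: early movement.* Suppose $\|\zeta'-\zeta_i\|>1$. By (6), the candidates in the box are covered by $C\lambda^d$ boxes of size $1$ for the norm $\|\cdot\|$. Candidate $i$ escapes one of them in $r-1$ steps. This gives the first term of (8).

*Step 2: one long step.* For the remaining candidates, $\|\zeta'-\zeta_i\|\le1$ and $\|\zeta''-\zeta'\|\ge\lambda/2$. We treat those for which $\zeta'=(\theta',\chi_i)$ and $\zeta''=(\theta'',\chi_i)$ share the second coordinate. The other case follows by exchanging $A$ and $A^*$.

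Let $G(u)=\min_\theta\{A(\theta)+|u-\theta|^2/2\}$. This function is convex and differentiable, and $\nabla G(\theta+\phi)=\phi$ whenever $D(\theta,\phi)=0$ [13]. Define
$$
g_i(u)=G(u)-\langle u,\chi_i\rangle+A^*(\chi_i)+\tfrac12|\chi_i|^2=\min_\theta\Bigl\{D(\theta,\chi_i)+\tfrac12|u-\theta-\chi_i|^2\Bigr\}.
$$
The first expression shows that $g_i$ is convex and that $g_i-g_j$ is affine. The second shows that $g_i\ge0$ and that $\sqrt{2g_i}$ is $1$-Lipschitz.

We have $|u_i-\theta'-\chi_i|\le2$, and $D(\cdot,\chi_i)\le1$ on $[\theta',\theta'']$. Hence $g_i\le3$ on the segment from $u_i$ to $u_i+\theta''-\theta'$. The convex body
$$
K_i=\{u\in3\lambda\mathbb B:g_i(u)\le4\}
$$
therefore contains a segment of length $\lambda/2$ and the ball $u_i+\frac13\mathbb B$.

*Step 3: a covering of small total volume.* By John's theorem there are centered ellipsoids $E_i$ and points $c_i$ with $c_i+E_i\subseteq K_i\subseteq c_i+dE_i$. Choose a maximal set $\mathcal J$ of the candidates under consideration for which the sets $c_j+\frac12E_j$ are disjoint.

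For each $i$ there is a $j\in\mathcal J$ such that $c_i+\frac12E_i$ and $c_j+\frac12E_j$ share a point $w$. The affine function $g_j-g_i$ is at most $4$ at $w$, and at least $-4$ on $w+\frac12E_i\subseteq K_i$. Its linear part is thus at most $16$ in absolute value on $E_i$. Since $u_i-w\in(d+\frac12)E_i$,
$$
g_j(u_i)\le3+4+16(d+\tfrac12)=H .
$$
So the bodies $K_j^+=\{u\in3\lambda\mathbb B:g_j(u)\le H\}$, $j\in\mathcal J$, cover all these $u_i$.

Shrinking $K_j^+$ about $u_j$ by the factor $1/H$ maps it into $K_j$. Hence $|K_j^+|\le C|E_j|$, and disjointness gives
$$
\sum_{j\in\mathcal J}|K_j^+|\le C\lambda^d.\tag{9}
$$

*Step 4: elongated boxes.* Fix $j\in\mathcal J$, and let $e$ be the unit direction of a segment of length $\lambda/2$ in $K_j^+$. The Steiner symmetral of $K_j^+$ contains both its projection onto $e^\perp$ and a perpendicular segment of that length. So the projection has $(d-1)$-volume at most $2d|K_j^+|/\lambda$. The projection is convex and contains a ball of radius $\frac13$, so it has a $1$-net of at most $C|K_j^+|/\lambda$ points.

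The line parallel to $e$ through each net point meets $K_j^++\mathbb B$ in a segment of length at most $8\lambda$. Every point of $K_j^+$ is within distance $1$ of one of these segments.

Cover each segment by $C\log\lambda$ intervals $w+[-a,a]e$, with $1\le a\le\lambda/C_1$, such that $w+[-2a,2a]e$ stays within distance $2$ of the segment. To do so, start with $a=1$ at both ends and let the lengths grow geometrically until they reach the cap. By (9), there are at most $C\lambda^{d-1}\log\lambda$ intervals over all $j$.

Fix one interval, and suppose $u_i\in w+[-a,a]e+\mathbb B$. Let $M'$ be the symmetric matrix that divides $e$ by $a$ and fixes $e^\perp$. Then
$$
u_i+M'^{-1}\mathbb B\ \subseteq\ w+[-2a,2a]e+2\mathbb B\ \subseteq\ K_j^++5\mathbb B,
$$
and $0\le g_j\le H'$ on the last set. Since $\nabla g_j(u_i)=\phi_i-\chi_j$, convexity gives
$$
|M'^{-1}(\phi_i-\chi_j)|\le H'.
$$
Using $|M'v|\le|v|\le|M'^{-1}v|$, we also get
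$$
|M'(\theta_i-(w-\chi_j))|\le|M'(u_i-w)|+|M'(\phi_i-\chi_j)|\le2+H' .
$$
So $\zeta_i$ lies in the box of size $C_1$ with matrix $M'$ and center $(w-\chi_j,\chi_j)$. It escapes that box in $r$ steps, because
$$
\|\zeta''-\zeta_i\|_{M'}\ge\|\zeta''-\zeta_i\|/a>\lambda/a\ge C_1 .
$$
This gives the second term of (8).

*Step 5: solving the recursion.* Fix $\lambda\ge2C_1$ so large that $C\,C_1^d\lambda^{-\delta}\log\lambda\le\frac12$, where $C$ is at least the constants in (7) and (8). Put $B_r=(2C\lambda)^{r}$. We show that $\Psi_r(L)\le B_r\sqrt TL^{d-1+\delta}$, by induction on $r$ and then on $\lceil\log_2L\rceil$.

The case $r=0$ is trivial. For $L\le\lambda\sqrt T$ the bound follows from (7). Otherwise apply (8) with $\ell=L/\lambda$, noting that $C_1\ell\le L/2$:
$$
\Psi_r(L)\le\bigl(C\lambda B_{r-1}+\tfrac12B_r\bigr)\sqrt TL^{d-1+\delta}=B_r\sqrt TL^{d-1+\delta}.\qquad∎
$$

### B.2 Proof of Lemma 4.2

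Fix a clique. For each $a\le J$, the distances from its members to $X_a$ are all infinite or take at most two consecutive values. So at most one value of $t$ separates the members at that $a$, and they share a level with probability at least $1-J/m$.

Suppose the common level is $a$. Then no member lies in $X_{a-1}$; for $a=1$, note that $X_0=\emptyset$ because $|u_i|\le2\sqrt R$. The points $u_i$ of the clique therefore have diameter at most $\ell_{a-1}$, and the grid separates them with probability at most $d/m$. The total failure probability is at most $(J+d)/m\le\eta$.

For the weights, take $M=R^{-1/2}\mathrm{Id}$, so that $u_i^M=u_i$. A block of level $J+1$ lies in a cube of side $4m$, so it has weight at most $Cm^d$ by (6) and (7).

Now let $i$ have level $a\le J$. Both endpoints of some edge longer than $\ell_a$ are within graph distance $m$ of $i$. One of them, say $j$, has $|u_i-u_j|>\ell_a/2$, and so $\|\zeta_i-\zeta_j\|_M>\ell_a/4$. An edge between $l$ and $l'$, witnessed by $\theta$, gives the three-step walk
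$$
(\theta_l,\phi_l),\ (\theta,\phi_l),\ (\theta,\phi_{l'}),\ (\theta_{l'},\phi_{l'}).
$$
Thus $i$ escapes, in $3m$ steps, every $M$-box of size $\ell_a/4$ that contains $\zeta_i$.

By (6), a block of level $a$ is covered by $C(mR^{1/(2J)})^d$ such boxes. Since $1\le\ell_a/4\le\sqrt R$, Lemma B.1 with $\delta=1/J$ gives the stated bound. ∎

## Appendix C: Retained Information

Fix $\theta\in\Theta$. Write $p=p_\theta$, $p(g)=\sum_ip(i)g(i)$, and $w_i=p(i)/s_i=e^{-D(\theta,\phi_i)}\le1$. Given $Z$, the label $Y$ equals $j$ with probability proportional to $c_jw_j$.

**Lemma C.1 (Sampling within a Block).** *Fix a partition and a block $P$, and perform step 6 of Algorithm 1. If $g$ vanishes outside $P$ and $p(g)=0$, then*
$$
\mathbb E\bigl[\mathbb E[g(Y)\mid Z]^2\bigr]\le\frac{2s(P)}{n\,p(P)}\,p(g^2).
$$

**Proof.** Let $Y'$ be a fresh draw from the law of $Y$ given $Z$. The left side equals $\mathbb E[g(Y)g(Y')]$. Put $q_j=s_j/s(P)$ and $\bar w=\sum_{j\in P}q_jw_j=p(P)/s(P)$.

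For $y,j\in P$, sum over which of the $n$ draws is picked as $Y'$, and apply Jensen's inequality to the other $n-1$ draws:
$$
\mathbb P(Y'=j\mid Y=y)\ge\frac{nq_jw_j}{2+(n-1)\bar w}=\alpha\,p(j\mid P),\qquad\alpha=\frac{n\bar w}{2+(n-1)\bar w}.
$$
On $P$, the transition from $Y$ to $Y'$ is therefore a mixture of an independent draw from $p(\cdot\mid P)$, with weight $\alpha$, and another Markov kernel preserving $p(\cdot\mid P)$. The latter is an $L^2$ contraction. Hence $\mathbb E[g(Y)g(Y')]\le(1-\alpha)p(g^2)$, and $1-\alpha\le2/(n\bar w)$. ∎

**Proof of Lemma 4.3.** Assume $p(f)=0$ and $p(f^2)=1$. Let $\Pi$ denote conditional expectation given $Z$, and $\|\cdot\|_2$ the $L^2$ norm. The choice of $T$ ensures
$$
s_*e^{-T/2}\le\eta,\qquad(n+1)e^{-T/2}\le\eta.\tag{10}
$$
The set $U=\{i:D(\theta,\phi_i)\le T\}$ is a clique, and $p(U^c)\le\eta\le\frac12$ by (4) and (10). With $c=p(f1_U)/p(U)$, write
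$$
f=c1_U+g+h,\qquad g=(f-c)1_U,\quad h=f1_{U^c}.
$$
Both $p(g^2)$ and $p(h^2)$ are at most $1$.

*The constant term.* By Cauchy–Schwarz, $\|c1_U\|_2^2=p(f1_{U^c})^2/p(U)\le2\eta$.

*The term $g$.* The partition is independent of $Y$, and it splits $U$ with probability at most $\eta$. Otherwise Lemma C.1 applies with $p(P)\ge\frac12$. So $\|\Pi g\|_2^2\le\eta+4W/n\le5\eta$.

*The term $h$.* The candidates outside $U$ are rare, but they may carry all the variance. We show that each is usually sampled together with a much stronger competitor.

For $y\notin U$, choose $\theta'$ on the segment $[\theta_y,\theta]$ with $D(\theta',\phi_y)=T$, and let
$$
V_y=\{j:D(\theta',\phi_j)\le T/2\}.
$$
Then $V_y\cup\{y\}$ is a clique, and $s(V_y)\ge p_{\theta'}(V_y)\ge\frac12$ by (10).

For $j\in V_y$, the function $D(\cdot,\phi_y)-D(\cdot,\phi_j)$ is affine on $\Theta$. It is at most $0$ at $\theta_y$ and at least $T/2$ at $\theta'$, so it is at least $T/2$ at $\theta$. That is,
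$$
w_j\ge e^{T/2}w_y\qquad(j\in V_y).\tag{11}
$$

Split $h(Y)=h_1+h_2$, where $h_1=h(Y)1\{S_Z\cap V_Y=\emptyset\}$. Given $Y=y$, the event in $h_1$ has probability at most $\eta+e^{-n/(2W)}\le3\eta$. So $\|\Pi h_1\|_2^2\le3\eta$.

Given $Z$, the candidates $y\notin U$ with $S_Z\cap V_y\ne\emptyset$ have total conditional probability at most $(n+1)e^{-T/2}\le\eta$, by (11). Cauchy–Schwarz gives $(\Pi h_2)^2\le\eta\,\Pi(h^2)$, and so $\|\Pi h_2\|_2^2\le\eta$.

Altogether, $\|\Pi f\|_2^2\le(\sqrt2+\sqrt5+\sqrt3+1)^2\eta\le41\eta$. ∎

## Appendix D: Lower Bounds

Write $\Lambda=\Lambda_d(R)$.

**Lemma D.1 (Tied Candidates).** *Suppose $Q$ satisfies (3) and $p_\theta(i)=p_\theta(j)$ for some $\theta\in\Theta$. Let $f$ be an affine function of the features with $f(i)=0$ and $f(j)=1$. Then*
$$
1-\varepsilon\le2\,\mathbb P(j\in S_Z\mid Y=i)+2\sum_{l\ne i,j}\frac{p_\theta(l)}{p_\theta(i)}\bigl(1+|f(l)|\bigr)^2 .
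$$

**Proof.** Candidates $i$ and $j$ alone give $\operatorname{Var}f(Y)\ge p_\theta(i)/2$. On the other hand,
$$
\mathbb E\operatorname{Var}(f(Y)\mid Z)\le\mathbb E\bigl(f(Y)-1\{j\in S_Z\}\bigr)^2 .
$$
The integrand vanishes when $Y=j$, equals $1\{j\in S_Z\}$ when $Y=i$, and is otherwise at most $(1+|f(Y)|)^2$. Now apply (3). ∎

**The star pool.** Take a hub $0$ with $\phi_0=0$ and $b_0=0$, and $N$ leaves with unit features $v_j$ and offsets $-R$. At $\theta=Rv_j$, the hub and leaf $j$ both have unnormalized probability $1$. The other leaves together have
$$
\Delta_j=\sum_{l\ne0,j}e^{R(\langle v_j,v_l\rangle-1)}.
$$
Independent uniform $v_j$ give $\mathbb E\Delta_j=(N-1)/\Lambda$. We fix a choice with $\frac1N\sum_j\Delta_j\le(N-1)/\Lambda$.

**Lower bound in Theorem 5.1(a).** A rule with no negatives has zero information, so $n\ge1$. Apply Lemma D.1 to the hub and leaf $j$, with $f(l)=\langle v_j,\phi_l\rangle$, and average over $j$. Since $\sum_{j\ge1}\mathbb P(j\in S_Z\mid Y=0)\le n$,
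$$
1-\varepsilon\le\frac{2n}N+\frac{8(N-1)}\Lambda .
$$
For $N=\lceil\sqrt{n\Lambda}/2\rceil$, the right side is at most $8\sqrt{n/\Lambda}$. ∎

**Lower bound in Theorem 5.2.** Take the features $h\mathbb Z^d\cap\mathbb B$, with $h=\gamma/\sqrt R$, and the offsets $b_l=-R|\phi_l|^2/2$. The constant $\gamma$ is fixed below. Since $n\ge1$, we may assume that $R$ is large enough that $h\le\frac12$.

For each $j$ with $|\phi_j|\le\frac12$, let $\phi_i=\phi_j-he_1$, $\theta=R(\phi_i+\phi_j)/2$ and $f(l)=\langle e_1,\phi_l-\phi_i\rangle/h$. The sum in Lemma D.1 is at most
$$
\sum_{x\in\mathbb Z^d\setminus\{0,e_1\}}(1+|x_1|)^2\,e^{-\gamma^2(|x|^2-x_1)/2}.
$$
This is at most $(1-\varepsilon)/4$ once $\gamma=\gamma(d,\varepsilon)$ is large. The label-independent set must therefore contain each such $j$ with probability at least $(1-\varepsilon)/4$. There are $\Omega(R^{d/2})$ such $j$. ∎

**Proof of Theorem 5.3.** Use the star with $N=\lceil\sqrt{B\Lambda}\rceil$. A prompt is a vector $\xi\in\{0,1\}^N$ marking the leaves that are present, and we set $\xi_0=1$. For each $j$, put $\theta(t)=(R-t)v_j$ and $f(y)=\langle v_j,\phi_y\rangle$, and consider the joint law
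$$
\mathbb P_t(\xi,y)\propto e^{2t\xi_j}\,\xi_y\,e^{b_y+\langle\theta(t),\phi_y\rangle}.
$$
Given $\xi$, the label follows the PL model at $\theta(t)$. Let $\nu_t$ be the marginal law of $\xi$.

The joint law is an exponential family in $t$ with statistic $\tau=2\xi_j-1-f(Y)$. The encoded message $Z$ therefore has Fisher information
$$
\operatorname{Var}(\mathbb E[\tau\mid Z])\le\mathbb E\bigl[\mathbb E[\tau\mid Z,Y]^2\bigr].
$$

Work at $t=0$, and put $\rho=\mathbb P_0(Y=0)$. If $Y=j$, then $\tau=0$. The other leaves have total probability $\rho\Delta_j/2$, and $|\tau|\le2$. So the information is at most $\rho(a_j+2\Delta_j)$, where
$$
a_j=\mathbb E\bigl[\mathbb E[2\xi_j-1\mid Z,Y=0]^2\bigm|Y=0\bigr].
$$

Given $Y=0$, the vector $\xi$ is uniform, whichever $j$ was chosen. Pinsker's inequality and the independence of its coordinates give, in terms of mutual information,
$$
\sum_ja_j\le2\sum_j\mathrm{MI}(\xi_j;Z\mid Y=0)\le2\,\mathrm{MI}(\xi;Z\mid Y=0)\le2B\ln2 .
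$$

Whenever $\xi_j=1$, the hub and leaf $j$ are tied. Hence
$$
v_j^\top\bar Iv_j=\mathbb E\operatorname{Var}(f(Y)\mid\xi)\ge\tfrac12\,\mathbb P_0(Y=0,\ \xi_j=1)=\rho/4 .
$$
The ratio of the two informations is thus at most $4a_j+8\Delta_j$. Its average over $j$ is at most
$$
\frac{8B\ln2}N+\frac{8(N-1)}\Lambda<14\sqrt{B/\Lambda}.
$$
Some $j$ satisfies this strict bound, and by continuity it persists for small $t$. ∎

## Appendix E: Upper Bounds and Estimation

**Upper bounds in Theorems 5.1(a) and 5.2.** Use the partition with a single block, which gives a passive rule. By Lemma C.1 and (2), $n=\lceil2s_*/\varepsilon\rceil$ achieves (3). Lemma 4.1 gives $s_*\le\Gamma_d(R)$, which is $O(R^{d/2})$ for fixed $d$. ∎

**Proof of Theorem 5.1(b).** Take $\eta=\varepsilon/41$ and $J=\lceil(d+1)/\delta\rceil$. Lemma 4.1 gives $T\le C(d,\varepsilon)\log R$. By Lemma 4.2, the largest possible block weight satisfies $W\le C(d,\varepsilon,\delta)R^{(d-1)/2+\delta}$. Lemma 4.3, applied to linear functions of the features, together with (2) gives (3). ∎

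**Proof of Theorem 5.1(c).** Since $\Lambda_d(R)\ge\Lambda_2(R)\to\infty$, part (a) gives the lower estimate uniformly in $d$. For the upper estimate, fix $d_0\ge2$. Part (b) handles the finitely many $d<d_0$. For $d\ge d_0$, part (a) and Lemma 4.1 give
$$
\frac{\log n_\varepsilon(d,R)}{\log\Lambda_d(R)}\le1+\frac{\log(5\lceil\sqrt R\rceil/\varepsilon)}{\log\Lambda_{d_0}(R)}\ \longrightarrow\ 1+\frac1{d_0-1}.
$$
Now let $d_0\to\infty$. ∎

**Proof of Corollary 5.4.** Both losses are convex and have uniformly bounded derivatives of orders one to three. Given the prompt, their scores at $\theta_*$ are $V=\phi_Y-\mathbb E\phi_Y$ and $V_Q=\phi_Y-\mathbb E[\phi_Y\mid Z]$, both of mean zero. Their expected Hessians are $\bar I$ and $\bar I_Q\succeq(1-\varepsilon)\bar I$.

The usual expansion of M-estimators shows that $\sqrt k(\hat\theta_Q-\hat\theta)$ is asymptotically normal, with the covariance of $\bar I_Q^{-1}V_Q-\bar I^{-1}V$. Since $\mathbb E\,VV^\top=\bar I$ and $\mathbb E\,V_QV_Q^\top=\mathbb E\,V_QV^\top=\bar I_Q$, this covariance is
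$$
\bar I_Q^{-1}-\bar I^{-1}\preceq\frac{\varepsilon}{1-\varepsilon}\,\bar I^{-1}.\qquad∎
$$
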